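# Tight Conditional Hardness of Compressive Summarization and Group Steiner Tree on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive summarization selects rooted subtrees of dependency trees under a length limit. For a document of $n$ words and any monotone submodular objective, approximation ratio $O(\log n)$ is attainable in polynomial time and $O(\log n/\log\log n)$ in quasi-polynomial time. We show that the polynomial-time ratio is optimal, even for explicit word coverage and ROUGE$_1$. Our assumption is that satisfiability of circuits with $m$ inputs and depth $m^{0.01}$ requires randomized time $2^{\Omega(m)}$. More precisely, under this assumption the best ratio in time $O(n^t)$ is $\Theta(\log n/\log t)$ for every sufficiently large fixed $t$. For group Steiner tree on trees it is $\Theta(\log^2 n/\log t)$. Thus, under the same assumption, the ratio of Garg, Konjevod and Ravi is optimal in polynomial time as a function of the input size.

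## 1 Introduction

A compressive summarizer shortens sentences as it selects them. Sakaue et al. (2018) modeled this task as the *submodular tree knapsack problem* (STKP). They proved that a greedy algorithm obtains a $\frac12(1-e^{-1/\lambda})$ fraction of the optimum, where $\lambda$ is the largest number of leaves in a sentence tree. Their objectives include word coverage and ROUGE$_1$, both of which have compact integer linear programming formulations. How good a guarantee can an efficient summarizer give for such objectives?

Lower bounds for value oracles cannot answer this question, because these objectives are written out in the input. The classical hardness proofs cannot settle it either. They apply to quasi-polynomial algorithms too, and those algorithms beat the known polynomial-time ratio by a factor of $\log\log n$. The covering version, group Steiner tree (GST) on trees, has the same gap.

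We close both gaps, assuming that satisfiability of low-depth circuits takes exponential time (Hypothesis 1). Our contributions are as follows.

- Under Hypothesis 1, no polynomial-time algorithm has ratio $o(\log n)$ for compressive summarization with coverage or ROUGE$_1$. In particular, none has ratio $o(\log\lambda)$.
- Under Hypothesis 1, no polynomial-time algorithm has ratio $o(\log^2 n)$ for GST, even on trees.
- For running time $O(n^t)$, the two lower bounds are $\Omega(\log n/\log t)$ and $\Omega(\log^2 n/\log t)$. A recursive greedy algorithm matches both.

The difficulty is that the witness encoded by a solution must be longer than the description of a root-to-leaf path. We therefore let each path read only random samples of the witness, with larger blocks sampled more sparsely. Covering many words at low cost forces the error rates at consecutive scales to be almost equal. Both the description lengths and the permitted increases in error form convergent series over the scales. This is why the reduction loses only a constant factor.

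## 2 Background and Related Work

**Algorithms.** Garg et al. (2000) gave an $O(\log n\log k)$-approximation for GST on trees with $k$ groups. Following Chen and Zhu (2026), Hajiaghayi and Yun (2026) obtained this ratio on general graphs. Belgi and Nutov (2026) improved it to $O(\log^2k)$ and gave a polynomial-time $O(\log n)$-approximation for submodular orienteering, which includes STKP. Quasi-polynomial algorithms save a doubly logarithmic factor in these ratios (Chekuri and Pál, 2005; Grandoni et al., 2019; Ghuge and Nagarajan, 2022). Under Hypothesis 1, our results show that these polynomial-time ratios are optimal up to constants as functions of the input size.

**Hardness.** Halperin and Krauthgamer (2003) excluded ratio $\log^{2-\epsilon}k$ for GST on trees unless NP has quasi-polynomial Las Vegas algorithms. Grandoni et al. (2019) raised the bound to $\Omega(\log^2k/\log\log k)$, assuming the Projection Games Conjecture and subexponential hardness of NP.

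**Techniques.** We take from Halperin and Krauthgamer (2003) and Halperin et al. (2007) the idea of generating groups by a branching process. Our swap step descends from the complementary-set gadget of Lund and Yannakakis (1994). The lower bounds of Hajiaghayi and Yun (2026) for directed Steiner tree use a related principle: paths store short encodings, and a false claim confines a solution to few terminals. Their paths can merge, which is impossible in a tree. The proof system in Appendix A is assembled from known components, credited there.

## 3 Problem Statements and Results

Logarithms are to base two. A *rooted subtree* of a rooted forest is a set of nodes closed under taking parents. Approximation ratios are at least one, and randomized algorithms succeed with probability at least $2/3$.

In **STKP** we are given a forest with $n$ nodes, positive integer lengths $\ell_v$, a limit $L$, and a monotone submodular function $g$ with $g(\emptyset)=0$. We maximize $g(S)$ over rooted subtrees $S$ with $\ell(S)\le L$. The *coverage function* is the total weight of the distinct words in $S$. When there is one reference summary and it has no repeated word, ROUGE$_1$ is the fraction of its words that occur in $S$. Maximizing it is the oracle summary problem of Hirao et al. (2017).

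In **GST on trees** we are given a rooted tree with edge costs and a list of node sets called groups. We seek a cheapest rooted subtree that meets every group. For this problem, $n$ denotes the input length.

Call a Boolean circuit with $m$ inputs *shallow* if it has fan-in two and depth at most $m^{0.01}$.

**Hypothesis 1.** For some $\delta>0$, no randomized algorithm decides satisfiability of shallow circuits in time $O(2^{\delta m})$.

This follows from exponential hardness, in the number of unknowns, of any one of these problems on polynomial-size instances: CNF-SAT, formula satisfiability, subset sum, quadratic equations over $\mathbb F_2$, or binary syndrome decoding. It is a weak form of the circuit hypotheses of Abboud et al. (2016). We do not assume the Exponential Time Hypothesis, since Hajiaghayi and Yun (2026) report subexponential algorithms for 3-SAT.

The core of the paper is an unconditional reduction. We write $\pi(A):=\sum_{v\in A}\pi(v)$.

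**Theorem 1.** *Let $\Gamma$ be a shallow circuit with $m$ inputs, where $m$ is a sufficiently large power of 16. Let $H$ be a power of two with $m^{0.9}\le H\le m$, and put $\Lambda:=H\log(2m/H)$. In time $2^{O(\Lambda)}$ one can construct a rooted tree $\mathbf T$ of depth at most $D=O(H)$ with node weights $\pi(v)\in(0,1]$, and sample a random node set $W$, such that:*

1. *If $\Gamma$ is satisfiable, some rooted subtree $A$ with $\pi(A)=D+1$ always meets $W$.*
2. *Otherwise, every rooted subtree $A$ satisfies $\Pr[A\cap W\ne\emptyset]\le 2\pi(A)/H^2$.*

*All weights are integer multiples of a number $\pi_{\min}\ge2^{-O(\Lambda)}$.*

**Theorem 2.** *Assume Hypothesis 1. There is $\gamma>0$ such that, for every fixed $t\ge2$, no randomized $O(n^t)$-time algorithm achieves either of the following on all sufficiently large instances:*

- *(a) ratio $\gamma\log n/\log t$ for STKP with coverage or ROUGE$_1$, even with one sentence, one word per node, unit lengths and one reference;*
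- *(b) ratio $\gamma\log^2n/\log t$ for GST on trees.*

Separating polynomial from quasi-polynomial time is also possible under the randomized Satisfiability Hypothesis used by Hajiaghayi and Yun (2026).

**Theorem 3.** *Assume that, for every $\delta>0$, 3-SAT with $s$ clauses has no randomized $2^{O(s^{1-\delta})}$-time algorithm. Then no randomized polynomial-time algorithm has ratio $O(\log n/\log\log n)$ for problem (a), or $O(\log^2n/\log\log n)$ for problem (b).*

The last theorem adapts known recursive greedy methods. We include it to show that the dependence on $t$ in Theorem 2 is correct.

**Theorem 4.** *For integers $2\le t\le n$, deterministic algorithms using $n^{O(t)}$ operations and value queries achieve ratio $O(\log n/\log t)$ for STKP and $O(\log^2n/\log t)$ for GST on trees.*

## 4 Conclusion

Under Hypothesis 1, restricting STKP to coverage or ROUGE$_1$ improves its worst-case polynomial-time ratio by at most a constant factor. Our instances have one very large sentence, so the result is consistent with the good behavior of greedy summarizers on natural text. We do not know whether the reduction can be made deterministic.

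# Appendices

## A A Protocol for Shallow Circuits

A *protocol* is a sequence of rounds. In each round, a query is drawn uniformly from a finite set that depends only on the round. A prover then picks one of finitely many *allowed* answers. The allowed answers may depend on the history, and the prover loses if there are none.

A *reading round* concerns a string indexed by $[M]$. Its query consists of $k$ independent *probes*, each uniform in a fixed family of subsets of $[M]$. An answer gives a bit for each position of each probe.

The round is *smooth on* $B\subseteq[M]$ if every probe meets $B$ and the following experiment produces a uniform position of $B$: draw a probe $P$ and *mark* a uniform position of $P\cap B$. The *error on $B$* of an answer against a string $y$ is the fraction of positions of $P\cap B$ on which it disagrees with $y$, averaged over the $k$ probes $P$.

We use the following result of Goldwasser et al. (2015); see also Thaler (2022, Chapter 4).

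> For a circuit $\Gamma$ of depth $d$ and size $S$, and a field $\mathbb F$ of characteristic two, there is a protocol with $O(d\log S)$ rounds and $O(\log S)$ field elements per round. Its checks take polynomial time and do not access the input $x$. It ends with a claim $\tilde x(z)=w$ about the multilinear extension of $x$. If $\Gamma(x)=1$, some prover always reaches a true claim. If $\Gamma(x)=0$, every prover reaches a true claim with probability $O(d\log S)/|\mathbb F|$.

We check the final claim with the standard test for encoded matrices (Ames et al., 2017; Bootle et al., 2020). Ron-Zewi and Rothblum (2020) use a similar combination to obtain proofs whose length is linear in that of the witness.

**Lemma 1.** *There is an absolute constant $\varepsilon\in(0,1)$ such that every $\Gamma$ as in Theorem 1 has the following protocol. It has $R=O(m^{0.02})$ rounds and transcripts of $O(m^{0.85})$ bits, which can be enumerated in time $2^{O(m^{0.85})}$. Its last round is a reading round with $\lceil m^{0.1}\rceil$ probes, smooth on $[M]$, where $M$ is a power of two and $m\le M=O(m)$. Moreover:*

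1. *If $\Gamma$ is satisfiable, there are $y\in\{0,1\}^M$ and a prover that always finishes with error zero against $y$.*
2. *Otherwise, for every $y$, every prover finishes with error below $\varepsilon$ against $y$ with probability less than $M^{-2R}$.*

*Proof.* Let $\mathrm{Enc}$ denote explicit binary linear codes, one for each message length, that expand length by a constant power of two $\nu$ and have relative distance at least a constant $\zeta>0$ (Justesen, 1972). Put $m_1:=m^{3/4}$, $m_2:=m^{1/4}$ and $|\mathbb F|:=2^{2\nu m_2}$. Extending a binary code linearly to $\mathbb F$ preserves its distance.

View an input as an $m_1\times m_2$ matrix $X$. The intended string $y$ is obtained by encoding the rows of $X$ and then the columns of the result. Thus $M=\nu^2m$. The protocol has three parts.

1. Run the protocol quoted above. Its final claim has the form $\alpha^\top X\beta=w$, with known vectors $\alpha$ and $\beta$.
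2. Draw $\rho\in\mathbb F$ and put $\alpha':=(1,\rho,\dots,\rho^{m_1-1})$. The prover sends row vectors $b,b'\in\mathbb F^{m_2}$ with $b\beta=w$.
3. The probes are uniform columns of $y$. For column $j$, the prover must answer $\mathrm{Enc}(u)$ for some $u\in\mathbb F_2^{m_1}$ with
$$\alpha^\top u=\mathrm{Enc}(b)_j,\qquad \alpha'^\top u=\mathrm{Enc}(b')_j.\tag{A1}$$

The last round dominates the transcript length, with $O(m^{0.1}m_1)$ bits. For the first assertion, take a satisfying $X$, $b=\alpha^\top X$ and $b'=\alpha'^\top X$.

For the second assertion, fix $y$. Decode each of its columns to a nearest codeword, and let $U\in\mathbb F_2^{m_1\times\nu m_2}$ be the matrix of decoded messages. At most one matrix $X$ has a row encoding that agrees with $U$ on at least a $1-\zeta/4$ fraction of the columns. Take this $X$, or $X=0$ if none exists. Since $\Gamma(X)=0$, part 1 reaches a true claim about $X$ with probability $O(R)/|\mathbb F|$.

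Consider a column set $S$ on which some row of $U$ is not the restriction of a codeword. Some parity check supported on $S$ is then violated by that row. Applying the check to $\alpha'^\top U$ gives a nonzero polynomial in $\rho$ of degree below $m_1$. By a union bound over $S$, all these polynomials are nonzero at $\rho$, except with probability $m_12^{-\nu m_2}$.

Suppose that neither exceptional event occurs. Let $S$ be the set of columns $j$ for which the $j$-th column of $U$ satisfies (A1). Assume that $S$ has density at least $1-\zeta/4$. The second equation in (A1) and the choice of $\rho$ imply that every row of $U$ agrees with a codeword on $S$. Hence $U$ equals the row encoding of $X$ on $S$. The first equation and the distance of the code now give $b=\alpha^\top X$. This makes the claim true, a contradiction.

Thus more than a $\zeta/4$ fraction of the columns lie outside $S$. Except with probability $\exp(-\Omega(m^{0.1}))$, so do at least a $\zeta/8$ fraction of the probes. On each such probe, an allowed answer differs from the chosen nearest codeword, and so has error at least $\zeta/2$. We set $\varepsilon:=\zeta^2/16$. The total exceptional probability is $\exp(-\Omega(m^{0.1}))<M^{-2R}$. ∎

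## B Proof of Theorem 1

### The tree

We first define a *stage* with parameter $h=2^J$, where $2\le h\le M$. Divide $[M]$ into $h$ equal intervals, called blocks of scale 0. For $j=1,\dots,J$, pair consecutive blocks of scale $j-1$ to form the blocks of scale $j$. The blocks form a binary hierarchy.

The stage has one reading round for each block, in postorder, followed by the protocol of Lemma 1. The round of a block $B$ of scale $j$ has $k_j:=(j+1)^6$ probes, and all answers are allowed.

- If $j=0$, a probe is one position of $B$.
- If $j\ge1$, a probe consists of one position from each half of $B$.

The round is smooth on $B$. If $j\ge1$, it is also smooth on each half, and its error on $B$ is the average of its errors on the halves.

The *parent round* of $B$ is the round of its parent block if $j<J$, and the last round of the stage if $j=J$. It is smooth on $B$ and has at least $k_j$ probes.

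Let $G$ be an absolute constant fixed later. We concatenate $G$ stages with parameter $H$, then $G$ with parameter $H/2$, and so on down to parameter 2. The number of rounds is $D=O(H+R\log H)=O(H)$.

The nodes of $\mathbf T$ at level $i$ are the allowed transcripts of the first $i$ rounds. The weight $\pi(v)$ is the probability of the query sequence in $v$, and $\pi_{\min}$ is the probability of a full query sequence. We write $\pi(u\mid v):=\pi(u)/\pi(v)$.

The block rounds of one stage use
$$\sum_{j=0}^J\frac h{2^j}(j+1)^6\cdot O\Big(j+\log\frac{2M}h\Big)=O\Big(h\log\frac{2M}h\Big)$$
bits. Summing over the stages, a full transcript has $O(\Lambda+m^{0.85}\log H)=O(\Lambda)$ bits. This gives the bounds on the size of $\mathbf T$, its construction time and $\pi_{\min}$.

### The random set

A *step* at a node $v$ is a random multiset $E$ of descendants of $v$ at a fixed later level, in which every such descendant $u$ has expected multiplicity $\pi(u\mid v)$. We use two kinds.

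The *free step* draws the next query and returns all children with that query.

The *swap step* is defined when the next round belongs to a block $B$, say of scale $j$. It ends just after the parent round of $B$. It makes the following random choices.

- Draw a uniform injection $\iota$ from $[k_j]$ to the probe indices of the parent round.
- Draw uniformly the remaining probes of the parent round, and the queries of all rounds in between.
- For each $s\in[k_j]$, draw independent uniform positions $q_s,q_s'\in B$ and a uniform bit $z_s$.
- Draw a probe $P_s$ for the round of $B$ and a probe $Q_s$ for the parent round, each conditioned on having marked position $q_s$. Draw $P_s'$ and $Q_s'$ from $q_s'$ in the same way.

For every $\sigma\in\{0,1\}^{k_j}$, add to $E$ one copy of each descendant that has the queries in the second item and satisfies the following for all $s$.

- If $\sigma_s=0$, probe $s$ of the round of $B$ is $P_s$, and its answer at $q_s$ is $z_s$. Probe $\iota(s)$ of the parent round is $Q_s'$.
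- If $\sigma_s=1$, probe $s$ of the round of $B$ is $P_s'$. Probe $\iota(s)$ of the parent round is $Q_s$, and its answer at $q_s$ is $1-z_s$.

Given a string $y$ on $B$, let $\mathrm{err}_B(u)$ and $\mathrm{err}^+_B(u)$ be the errors on $B$, against $y$, of the answers in $u$ to the round of $B$ and to its parent round.

**Lemma 2.** *The swap step is a step. For every $y\in\{0,1\}^B$, there is a random variable $\xi$, distributed as the average of $k_j$ independent uniform signs, such that the multiplicity $E(u)$ of each descendant $u$ satisfies*
$$\mathbb E[\xi\,E(u)]=\pi(u\mid v)\big(\mathrm{err}_B^+(u)-\mathrm{err}_B(u)\big).$$

*Proof.* Fix $u$, $\sigma$ and $\iota$. By smoothness, the prescribed queries are independent and uniform, so they match $u$ with probability $\pi(u\mid v)$. The bits $z_s$ then match with probability $2^{-k_j}$. Summing over $\sigma$ proves the first claim.

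Let $\xi$ be the average over $s$ of the sign that is $+1$ exactly when $z_s=y_{q_s}$. Condition on $u$ being added for $\sigma$. Then $\iota$ is still uniform. Also, $q_s$ is uniform in $P_s\cap B$ if $\sigma_s=0$, and in $Q_s\cap B$ if $\sigma_s=1$. In the first case, the sign has mean one minus twice the error of probe $s$. In the second case, its mean is $2\,\mathrm{err}_B^+(u)-1$. Averaging over $\sigma$ and $s$ proves the identity. ∎

Put $\theta:=\varepsilon/16$. In a stage with parameter $2^J$, define
$$p_j:=\theta\,(2^{-j}+2^{j-J})\quad(0\le j\le J),\qquad p_{J+1}:=0.$$
Note that $\sum_jp_j\le4\theta$.

We generate $W$ from the root. At a node just before a block round of scale $j$, take the swap step with probability $p_j$ and the free step otherwise. At every other node above level $D$, take the free step. Continue independently from each distinct node returned. The set $W$ consists of the nodes reached at level $D$. Sampling takes time $2^{O(\Lambda)}$.

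### Losses

Fix a rooted subtree $A$. Let $F(v)$ be the probability that the process started at $v$ reaches a node of $A$ at level $D$. Thus $F$ vanishes outside $A$. For a step $E$ at $v$, define
$$Z:=\sum_uE(u)F(u),\qquad C:=1-\prod_{u:E(u)>0}(1-F(u)),$$
$$\Delta:=\tfrac12\,\mathbb E[Z-C]+\tfrac14\operatorname{Var}C.$$
We have $0\le C\le\min\{1,Z\}$. The value $F(v)$ is the average of $\mathbb EC$ over the choice of step at $v$. We measure it by the convex function $\psi(x):=x+x^2/4$.

**Lemma 3.** *Every step satisfies*
$$\psi(\mathbb EC)+\Delta\le\sum_u\pi(u\mid v)\,\psi(F(u)).\tag{A2}$$
*If $\mathbb E\xi=0$, $|\xi|\le1$, $\tau>0$ and $K\ge1$, then also*
$$\mathbb E[Z\xi]\le4K\Delta+2\tau\,\mathbb EZ+\Pr[|\xi|>\tau]/K.\tag{A3}$$

*Proof.* We first show $C^2-\sum_uE(u)F(u)^2\le2(Z-C)$ by inserting the members of $E$ one at a time. A new node of value $x$ changes $C$ to $C+x-Cx$. The left side grows by at most $2Cx$, and the right side grows by exactly $2Cx$. A repeated node leaves $C$ unchanged and preserves the inequality. Consequently,
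$$\psi(C)+\tfrac12(Z-C)\le\sum_uE(u)\psi(F(u)).$$
Taking expectations and using $\mathbb E\psi(C)=\psi(\mathbb EC)+\frac14\operatorname{Var}C$ gives (A2).

Next, write $\mathbb E[Z\xi]=\mathbb E[(Z-C)\xi]+\mathbb E[(C-\mathbb EC)\xi]$. The first term is at most $\mathbb E[Z-C]$. In the second term, the event $|\xi|\le\tau$ contributes at most $\tau\,\mathbb E|C-\mathbb EC|\le2\tau\,\mathbb EZ$. On the complementary event we use $|C-\mathbb EC|\le K(C-\mathbb EC)^2+1/K$. Since $\mathbb E[Z-C]+K\operatorname{Var}C\le4K\Delta$, we obtain (A3). ∎

Now fix a stage with parameter $h=2^J$, and number its levels $0,\dots,e$. For a function $\phi$ on nodes, let $\langle\phi\rangle_i$ be the sum of $\pi(v)\phi(v)$ over all nodes at level $i$. Define
$$\Psi_i:=\langle\psi(F)\rangle_i,\qquad\mu:=\langle F\rangle_e,\qquad a_i:=\langle\mathbf 1_A\rangle_i,\qquad a:=\sum_{i<e}a_i.$$
Since $C\le Z$ and no step leaves the stage, backward induction gives $\langle F\rangle_i\le\mu$ for all $i$.

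Let $p(i)$ be the probability of a swap at level $i$, and let $i^+$ be the level where that swap ends. Let $\Delta_i^{\rm f}$ and $\Delta_i^{\rm s}$ denote $\langle\Delta\rangle_i$ for the free and swap steps. Terms involving a swap are omitted when $p(i)=0$. Put
$$d_i:=\Delta_i^{\rm f}+p(i)\Delta_i^{\rm s},\qquad d:=\sum_{i<e}d_i.$$

The *level walk* moves from $i$ to $i^+$ with probability $p(i)$, and to $i+1$ otherwise. Because the block rounds are in postorder, we have the following fact.

(∗) For each scale, a level lies strictly between $i$ and $i^+$ for at most two swaps of that scale.

**Lemma 4.** *We have*
$$d\le4(\Psi_e-\Psi_0).\tag{A4}$$
*Moreover, let $i<k\le e$, and let $q$ be the probability that the level walk started at $i$ skips $k$. Let $\omega$ be a $[0,1]$-valued function on level $i$, inherited by descendants. Then*
$$\langle\omega F\rangle_k\le\langle\omega F\rangle_i+q\mu+2\sum_{i\le l<k}d_l.\tag{A5}$$

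*Proof.* By (A2), the convexity of $\psi$ and $p(l)\le1/2$,
$$\Psi_l\le(1-p(l))\Psi_{l+1}+p(l)\Psi_{l^+}-d_l/2.$$
By (∗), the walk started at 0 skips any given level with probability at most $8\theta\le1/2$. Summing the inequality along the walk and taking expectations gives (A4).

Since $\mathbb E[Z-C]\le2\Delta$, every level $l$ with $i\le l<k$ satisfies
$$\langle\omega F\rangle_l\ge(1-p(l))\langle\omega F\rangle_{l+1}+p(l)\langle\omega F\rangle_{l^+}-2d_l.$$
Run the walk from $i$ until it reaches or passes $k$. This yields
$$\langle\omega F\rangle_i\ge(1-q)\langle\omega F\rangle_k-2\sum_{i\le l<k}d_l.$$
Now (A5) follows from $\langle\omega F\rangle_k\le\mu$. ∎

**Lemma 5.** *There is an absolute constant $\eta\in(0,1)$, independent of $G$, such that if $\Gamma$ is unsatisfiable then every stage satisfies*
$$\Psi_0\le(1-\eta)\Psi_e+a/h^2.$$

*Proof.* We decode a string $y$ along each path. Let $v$ be a node just before the round of a scale-0 block $B$. For $q\in B$, let $F_{q,0}$ and $F_{q,1}$ be the values of $F$ at the two children with query $q$. Choose $y_q$ to be a bit with the larger value. Descendants of $v$ inherit these bits. Hence, for a block $B$ of any scale, $y$ is determined on $B$ at every node just before the round of $B$. All errors below are measured against this string.

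If the round of $B$ starts at level $i$, put $\mathcal E_B:=\langle\mathrm{err}_B\,F\rangle_{i+1}$. Define
$$X_j:=\frac{2^j}h\sum_{B\text{ of scale }j}\mathcal E_B\quad(0\le j\le J),\qquad X_{J+1}:=\langle\mathrm{err}_{[M]}^+F\rangle_e.$$
We bound $X_{J+1}$ from above by climbing the scales, and from below by Lemma 1.

*Scale 0.* A node $v\in A$ just before the round of $B$ contributes $\pi(v)\,\mathbb E_q\min\{F_{q,0},F_{q,1}\}$ to $\mathcal E_B$. Nodes outside $A$ contribute nothing. We have
$$\min\{F_{q,0},F_{q,1}\}\le hF_{q,0}F_{q,1}+1/h,$$
and the product $F_{q,0}F_{q,1}$ equals $Z-C$ for the free step. Thus $\mathcal E_B\le2h\Delta_i^{\rm f}+a_i/h$, and so
$$X_0\le2d+a/h^2.\tag{A6}$$

*From scale $j$ to scale $j+1$.* Let $B$ have scale $j$, and let its round start at level $i$. Put
$$\tau_j:=\frac\theta{(j+1)^2},\qquad K_j:=1+\frac h{4^j},\qquad\beta_j:=2\exp\big(-\theta^2(j+1)^2/2\big).$$
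By Hoeffding's inequality, the variable in Lemma 2 satisfies $\Pr[|\xi|>\tau_j]\le\beta_j$. We apply Lemma 2 and (A3) at each node of $A$ at level $i$; at the other nodes $Z=0$. This gives
$$\langle(\mathrm{err}_B^+-\mathrm{err}_B)F\rangle_{i^+}\le4K_j\Delta_i^{\rm s}+2\tau_j\mu+\beta_ja_i/K_j.$$

The walk started at $i+1$ can skip $i^+$ only by the swap of the parent block. It therefore does so with probability at most $p_{j+1}$. By (A5) with $\omega=\mathrm{err}_B$,
$$\langle\mathrm{err}_B\,F\rangle_{i^+}\le\mathcal E_B+p_{j+1}\mu+2\sum_{i<l<i^+}d_l.$$

Add these two inequalities, multiply by $2^j/h$, and sum over the blocks of scale $j$. The left side becomes $X_{j+1}$. On the right we use (∗), the identity $2^jK_j/h=p_j/\theta$, and $K_j\ge h/4^j$. Writing $I_j$ for the set of levels at which rounds of scale $j$ start, we obtain
$$X_{j+1}\le X_j+(2\tau_j+p_{j+1})\mu+\frac4\theta\sum_{i\in I_j}d_i+\frac{2^{j+2}}hd+\frac{8^j\beta_j}{h^2}\sum_{i\in I_j}a_i.$$

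The sets $I_j$ are disjoint, and $\sum_j(2\tau_j+p_{j+1})\le8\theta=\varepsilon/2$. The number $\kappa:=\sup_j8^j\beta_j$ is a finite absolute constant. Summing over $j$ and using (A6) yields
$$X_{J+1}\le\frac\varepsilon2\mu+\Big(10+\frac4\theta\Big)d+(1+\kappa)\frac a{h^2}.\tag{A7}$$

*The last $R$ rounds.* Here all of $y$ is determined, and only free steps start at these levels. Call a node with $r$ rounds left in the stage *doomed* if every prover continuing from it finishes with error below $\varepsilon$ with probability less than $M^{-2r}$. This is the notion of round-by-round soundness of Canetti et al. (2019).

By Lemma 1, all nodes at level $e-R$ are doomed. A doomed node at level $e$ has error at least $\varepsilon$. At a doomed node above level $e$, let $Y$ be the event that the next query has a child that is not doomed. Markov's inequality gives $\Pr[Y]\le M^{-2}\le h^{-2}$. Since $C\le1$,
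$$\mathbb E[Z\mathbf 1_Y]\le\mathbb E[Z-C]+h^{-2}.$$
The left side is zero if the node is outside $A$. At a node $v$ that is not doomed, we use $\mathbb EZ=F(v)+\mathbb E[Z-C]$.

It follows that $\langle F\,\mathbf 1_{\text{not doomed}}\rangle_l$ increases by at most $2d_l+a_l/h^2$ from level $l$ to level $l+1$. Hence
$$X_{J+1}\ge\varepsilon\,(\mu-2d-a/h^2).\tag{A8}$$

Combining (A7) and (A8) gives $\mu\le\kappa'(d/4+a/h^2)$ for an absolute constant $\kappa'\ge1$. By (A4) and $\Psi_e\le2\mu$,
$$\frac{\Psi_e}{2\kappa'}\le\Psi_e-\Psi_0+\frac a{h^2}.$$
The lemma holds with $\eta:=1/(2\kappa')$. ∎

**Proof of Theorem 1.** Suppose that $\Gamma$ is satisfiable, and take the string $y$ and the prover from Lemma 1. Let $A$ consist of the transcripts in which block rounds are answered according to $y$ and the other rounds according to that prover. There is one such transcript for each query sequence, so $\pi(A)=D+1$.

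Every step at a node of $A$ returns a node of $A$. This is immediate for a free step. For a swap step, choose $\sigma_s=0$ exactly when $y_{q_s}=z_s$. Thus $A$ always meets $W$.

Suppose that $\Gamma$ is unsatisfiable, and let $A$ be any rooted subtree. Fix $G$ with $(1-\eta)^G\le1/4$, and apply Lemma 5 to the stages from top to bottom. A stage with parameter $H/2^s$ is preceded by at least $Gs$ stages. Its additive term therefore contributes at most
$$4^{-s}\cdot\frac a{(H/2^s)^2}=\frac a{H^2}.$$
The value of $\Psi$ at level $D$ is at most twice the weight of $A$ at that level, and its coefficient is at most $4^{-\log H}=H^{-2}$. Each node of $A$ is counted once. Hence $F(\text{root})\le\psi(F(\text{root}))\le2\pi(A)/H^2$. ∎

## C Proofs of Theorems 2 and 3

We first turn Theorem 1 into explicit instances.

### Coverage Function and ROUGE$_1$

Sample $k:=H^2(|\mathbf T|+5)$ independent sets $W_1,\dots,W_k$, and create one word for each. By Hoeffding's inequality and a union bound over at most $2^{|\mathbf T|}$ subtrees, the following holds with probability at least $0.99$: every rooted subtree $A$ meets at most a $\Pr[A\cap W\ne\emptyset]+1/H$ fraction of the samples.

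Replace each node $v$ by a chain of $2k\,\pi(v)/\pi_{\min}$ nodes of unit length. Place the words $i$ with $v\in W_i$ at the lower end of this chain, and place a filler word everywhere else. The reference lists each of the $k$ words once. For coverage, give those words weight one and the filler weight zero. The two objectives then differ only by the factor $k$. Set $L:=2k(D+1)/\pi_{\min}$.

If $\Gamma$ is satisfiable, some feasible summary contains all $k$ words.

Otherwise, take a feasible summary. Let $A$ consist of the nodes of $\mathbf T$ whose chains supply a reference word to it, together with their ancestors. The summary contains at least half of the chain of every node of $A$. Hence $\pi(A)\le2(D+1)$, and the fraction of words covered is at most
$$4(D+1)/H^2+1/H=O(1/H).$$
The gap between the two cases is $\Omega(H)$.

### Group Steiner Tree

We use the hardness of set cover (Raz and Safra, 1997; Dinur and Steurer, 2014) in the following form.

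> There are $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to set systems $(U,\mathcal S)$ and integers $s\ge1$. A satisfiable formula gives a cover by at most $s$ sets. An unsatisfiable formula gives no cover by at most $\gamma_0s\log N$ sets.

Convert $\Gamma$ into a 3-CNF formula, pad it to $N:=2^{\lceil\Lambda\rceil}$ clauses, and apply this map. Attach a copy of $\mathbf T$ to a new root for each $S\in\mathcal S$. The edge entering a copy of $v$ costs $\pi(v)$. Let $n'$ be the number of nodes.

To sample a group, draw $x\in U$ uniformly and take the union of independent samples of $W$ in the copies with $S\ni x$. The instance has $2|U|(n'+5)$ independently sampled groups.

If $\Gamma$ is satisfiable, a solution of cost at most $s(D+1)$ meets every group. In particular, an empty group certifies that $\Gamma$ is unsatisfiable, and we stop if one occurs.

Suppose that $\Gamma$ is unsatisfiable, and fix a rooted subtree of cost at most $\gamma_0sH^2(\log N)/4$. Let $F_S$ be the probability that it meets the sample of $W$ in copy $S$. Theorem 1 gives
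$$\sum_SF_S\le\tfrac12\gamma_0s\log N.$$
Select each set $S$ independently with probability $F_S$. By Markov's inequality, the selected family fails to cover $U$ with probability at least $1/2$. The subtree therefore misses a random group with probability
$$\mathbb E_x\prod_{S\ni x}(1-F_S)\ge\frac1{2|U|}.$$
By a union bound, the probability that any such subtree meets all groups is at most $2^{n'}\exp(-n'-5)<0.01$. The gap between the two cases is $\Omega(H\Lambda)$.

### Choice of Parameters

For an absolute constant $c_1$, both constructions have size and running time at most $2^{c_1\Lambda}$. An algorithm whose ratio is below the gap decides satisfiability with bounded error.

**Proof of Theorem 2.** Pad the circuit so that $m$ is a power of 16. This increases $m$ by a factor of at most 16. Let $\delta$ be as in Hypothesis 1. Choose a power of two $r=O(t^2)$ with
$$tc_1\log(2r)/r\le\delta/32,$$
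and set $H:=m/r$. The reduction and an $O(n^t)$-time algorithm together take time $O(2^{\delta m/32})$.

We have $\log n\le c_1\Lambda=O(H\log t)$. The ratios in (a) and (b) are therefore $O(\gamma H)$ and $O(\gamma H\Lambda)$, with constants independent of $t$. For sufficiently small $\gamma$ they are below the gaps, which contradicts Hypothesis 1. ∎

**Proof of Theorem 3.** After padding, a 3-CNF formula with $s$ clauses is a shallow circuit with $m=\Theta(s)$ inputs. Fix $\delta\in(0,0.1)$, and let $H$ be the least power of two that is at least $m^{1-\delta}$. For large $m$,
$$\frac{\log n}{\log\log n}\le\frac{c_1\Lambda}{\log(c_1\Lambda)}=O(\delta H),$$
with an absolute implied constant. Either ratio in the theorem is thus below its gap when $\delta$ is small enough. The total running time is $2^{O(m^{1-\delta}\log m)}$, contrary to the assumption. ∎

## D Proof of Theorem 4

We use recursive greedy (Chekuri and Pál, 2005; Chekuri et al., 2006) with several separators per level (Grandoni et al., 2019; Ghuge and Nagarajan, 2022). The form of the guarantee follows the cost-scaled greedy method of Nikolakaki et al. (2021).

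**Lemma 6.** *Given a rooted tree with $n$ nodes and nonnegative node costs $c$, put $\alpha:=1+\lceil\log_tn\rceil$. With $n^{O(t)}$ operations and queries, one can find a rooted subtree $A$ such that every rooted subtree $O$ satisfies*
$$\alpha g(A)-c(A)\ge g(O)-c(O).$$

*Proof.* We show by induction that coefficient $\alpha$ suffices for trees with at most $t^{\alpha-1}$ nodes. The case $\alpha=1$ is immediate.

Given a tree with at most $t^\alpha$ nodes, choose a set $\Sigma$ consisting of the root and at most $t$ other nodes, whose removal leaves components of size at most $t^{\alpha-1}$. For each subset of $\Sigma$ containing the root, let $P$ be the union of its root paths. Process in order the components that hang from $P$ after $P\cup\Sigma$ is removed. In each, recurse with the marginal function given $P$ and the earlier outputs. Let $A$ be the union of $P$ and all outputs.

Consider the subset $O\cap\Sigma$ for a nonempty $O$. Then $O$ consists of $P$ and rooted subtrees $O_i$ of these components. Summing the inductive inequalities and using monotonicity and submodularity gives
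$$\alpha g(A)-c(A)\ge\sum_ig(O_i\mid A)-c(O)\ge g(O)-g(A)-c(O).$$
We return the candidate, including $\emptyset$, that maximizes $(\alpha+1)g-c$. The total work is $2^{O(t\alpha)}n^{O(1)}$. ∎

**GST.** Assign each edge cost to its lower endpoint, and guess $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$. The case $\mathrm{OPT}=0$ is trivial. When $k'$ groups remain, let $g$ count the remaining groups that are met, and multiply the costs by $k'/(2B)$. Lemma 6 returns a subtree that meets at least one remaining group, at original cost at most $2\alpha B/k'$ per group met. Repeating and summing the harmonic series gives ratio $O(\alpha\log n)$.

**STKP.** Join the sentence trees under a root of length zero. Let $O$ be optimal. Follow a path $P$ from the root to a leaf of $O$, always entering the child whose subtree in $O$ is longest.

List the subtrees of $O$ hanging from $P$ and split them into three parts: a maximal prefix with at most half their total length, the next subtree, and the rest. Each part hangs from a root path $P'$ and has length at most
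$$B:=(L-\ell(P'))/2.$$
For the first and third parts, take $P'=P$. For the middle subtree, take the path to its parent, and note that its sibling on $P$ is at least as long. By subadditivity, $P$ or one of the parts has value at least $\mathrm{OPT}/4$.

Try every feasible root path, both as a solution and as $P'$. Also guess $V\in[\mathrm{OPT}/8,\mathrm{OPT}/4]$. There are $O(\log n)$ guesses, since the best feasible root path has value at least $\mathrm{OPT}/n$.

For $B>0$, set the lengths on $P'$ to zero and delete the nodes whose root paths now have length above $B$. Apply Lemma 6 with costs $V\ell_v/(2B)$. If one of the three parts has value at least $\mathrm{OPT}/4$, the corresponding guesses give
$$g(A)\ge\frac V{2\alpha}\Big(1+\frac{\ell(A)}B\Big).$$

List $A$ in preorder, and group its nodes by the integer part of their cumulative length divided by $B$. There are at most $1+\ell(A)/B$ groups. Each group, together with the root path of its first node, is a rooted subtree of modified length at most $2B$. Its original length is therefore at most $L$. By subadditivity, one of these subtrees has value at least $V/(2\alpha)\ge\mathrm{OPT}/(16\alpha)$. ∎
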